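# Tight Bounds for Schulze Voting Using Black-Box Path Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schulze voting method compares $m$ candidates by maxmin-weight paths in the graph of their pairwise margins. Arora, Eppstein and Huynh showed that quickselect finds a Schulze winner with an expected $O(\log m)$ calls to a single-source path subroutine. We prove that $\Omega(\log m)$ calls are necessary when this subroutine is a black box. The bound holds even for randomized algorithms that may start each call from many vertices with arbitrary priorities, run it on any induced subgraph, and read $m^{2-\varepsilon}$ margins directly, for fixed $\varepsilon>0$. Conversely, $O(\log m)$ calls with such priorities suffice to find all winners deterministically. We also determine, up to constants, how the optimal number of calls for randomized algorithms depends on the number of voters and on the number of margins read. Our lower bounds count calls, and do not bound the time of unrestricted algorithms.

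## 1 Introduction

A ranked-choice election assigns to each pair of candidates a *margin*: the number of voters who prefer the first to the second, minus the number with the opposite preference. Positive margins can form cycles, and the Schulze method [7, 8] resolves these cycles using paths. It treats the margins as edge weights of a directed graph and measures a path by its lightest edge. One candidate beats another if its best path to the other is stronger than the best path back, and the winners are the unbeaten candidates.

An all-pairs path computation determines the winners, but much less work suffices. Given the margins among $m$ candidates, Sornat, Vassilevska Williams and Xu [9] find all winners in expected time $O(m^2\log^4 m)$, using a dynamic graph data structure. Arora, Eppstein and Huynh [1] observed that two runs of Dijkstra's algorithm, one in each direction, compare a pivot with every other candidate. We call such a run a *search*. Their version of quickselect finds one winner with $2\ln m+O(1)$ searches in expectation, and hence in expected time $O(m^2\log m)$. It finds all $k$ winners with $O(k\log m)$ searches in expectation. They give examples that defeat several natural speedups, and they ask what can be done deterministically.

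Their algorithm never looks at a margin. It is a black-box reduction, which can be combined with any sequential, parallel or distributed implementation of a search, and the cost of such a reduction is its number of calls. Schudy [6] measures parallel algorithms for strong components in the same way, by their number of reachability computations. The distributed Schulze algorithm of Csar, Lackner and Pichler [2] likewise repeats a related propagation step. We ask whether the logarithm in the quickselect reduction comes from quickselect or from the Schulze method itself. We know of no earlier lower bound that answers this.

Quickselect already makes logarithmically many searches on an election with one voter [1], but this example is fragile. It can be solved by reading $m-1$ margins. It can also be solved by a constant number of searches, if Dijkstra's algorithm may begin with a different priority at each vertex, a change that costs no extra time. We therefore allow arbitrary starting priorities and direct *probes* of margins. We also allow searches in arbitrary induced subgraphs, a modification considered in [1].

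Our main result is that the logarithm survives all of these changes. For elections with at most $n$ voters, a bounded-error randomized algorithm that makes $r<m^2$ probes needs
$$\Omega\Bigl(\min\Bigl\{n,\ \log\frac{m^2}{r+1}\Bigr\}\Bigr)-O(1)$$
searches to find even one winner. In particular, when the number of voters is unrestricted, an algorithm with a constant number of searches must read a constant fraction of the margins itself. In that case the bound also holds for elections whose margins are all distinct.

The bound is tight, up to constants, for all values of these parameters. The matching algorithms search only the whole graph, and they list all winners. We also give a deterministic pivot rule that lists all winners with $O(\log m)$ searches and no probes. Thus, once starting priorities are allowed, the randomness and the factor $k$ can both be removed from the quickselect reduction, while the logarithm cannot. As a subsidiary result, we show that selection in the middle of the Schulze order is much harder. With $o(m^2)$ probes, finding a candidate with the median number of defeats takes $\Omega(m)$ whole-graph searches.

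These results concern the number of searches. For algorithms that see the election only through whole-graph searches, each taking time $\Theta(m^2)$, they show that the $O(m^2\log m)$ time bound of [1] is optimal. They do not exclude faster algorithms that read the entire matrix, or whose searches run on rapidly shrinking subgraphs. Nor do we claim a new time bound: with direct access to the margins, Tarjan's hierarchical clustering algorithm [10] already finds the strong components at all weight thresholds in deterministic time $O(m^2\log m)$.

## 2 Preliminaries

### 2.1 The Schulze method

**Definition 1.** The *weighted majority graph* $G$ of an election is the complete directed graph on the set $M$ of candidates, in which the edge from $u$ to $v$ has weight $w(u,v)=-w(v,u)$ equal to the margin of $u$ over $v$. The *beatpath strength* $B(u,v)$ is the maximum, over paths from $u$ to $v$, of the minimum edge weight on the path, with $B(u,u)=+\infty$. Candidate $u$ *beats* $v$ if $B(u,v)>B(v,u)$. A *winner* is a candidate that no candidate beats.

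With at most $n$ voters, the weights are integers between $-n$ and $n$. The beating relation is a strict partial order, the *Schulze order*, and the winner is unique if the margins are distinct [8].

**Definition 2.** For a real number $\theta$, let $G_\theta$ be the graph on $M$ formed by the edges of weight at least $\theta$. For an integer $t$, a *$t$-source* is a strong component of $G_t$ that no edge of $G_t$ enters. A *source* is a set that is a $t$-source for some $t$.

In particular, $M$ and all singletons are sources. The connection between sources and winners is known; see Schulze's Schwartz set heuristic [7] and its formal treatment by Fujishige, Goto and Nakada [4]. We include a proof of the form that we need.

**Lemma 1.**

(a) *Any two sources are nested or disjoint.*

(b) *A candidate is a winner if and only if it lies in a $t$-source for every $t$.*

(c) *An $h$-source contains a winner if and only if it is contained in a $t$-source for every $t\le h$.*

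(d) *If a source $Z$ contains a winner, then no candidate outside $Z$ beats a member of $Z$.*

*Proof.* Part (a) holds because the partition of $G_t$ into strong components becomes finer as $t$ increases. A candidate $u$ lies in a $t$-source exactly when $B(v,u)\ge t$ implies $B(u,v)\ge t$ for every $v$. This gives (b), and with it the forward direction of (c). For the converse, every $t$-source contains a $(t+1)$-source, because no edge of $G_{t+1}$ enters it. Descending in this way from the given $h$-source leads to a candidate that satisfies (b).

For (d), let $Z$ be an $h$-source, $u\in Z$ and $v\notin Z$. Then $t=B(v,u)$ is less than $h$. By (c), $u$ lies in a $t$-source, so $B(u,v)\ge t$. ∎

### 2.2 Searches and probes

**Definition 3.** A *forward search* is specified by a set $U\subseteq M$ and a *starting priority* $a(s)\in\mathbb R\cup\{\pm\infty\}$ for each $s\in U$. For every $v\in U$ it returns
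$$y(v)=\max_{s\in U}\ \min\{a(s),B_U(s,v)\},$$
where $B_U$ denotes beatpath strength in the induced subgraph $G[U]$. A *backward search* uses $B_U(v,s)$ instead. A search is *whole-graph* if $U=M$. A *probe* of two candidates returns their margin.

A search is one run of the maxmin version of Dijkstra's algorithm, initialized with the priorities $a$. Equivalently, it is a single-source computation from an added vertex joined to each $s$ by an edge of weight $a(s)$. In a forward search, $y(v)\ge\theta$ exactly when $v$ is reachable in $G_\theta[U]$ from a vertex with starting priority at least $\theta$.

To *search from* a set $S$ means to use priority $+\infty$ on $S$ and $-\infty$ elsewhere. The algorithms of [1] use only whole-graph searches from single vertices.

An algorithm is given $M$ and an upper bound $n$ on the number of voters. It learns about the election only through searches and probes, which it may choose adaptively. All other computation is free.

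## 3 The lower bound and its analysis

We arrange the candidates at the leaves of a binary tree and hide the outcome of each internal node in two margins. A single search may discover the outcomes at a great many nodes. The point of the construction is that it cannot make much progress along the path to the winner.

### 3.1 The elections

**Definition 4.** Fix positive integers $L$ and $b$, and let $\tau_\ell=3\ell+1$. Take a complete binary tree with its root at depth $0$ and its leaves at depth $L$. Distribute the candidates among the leaves so that each leaf consists of one *hub*, at least $b$ *senders*, and at least $b$ *receivers*. Identify each node with the set of candidates below it.

A *link* is an edge from a sender to a receiver. It *belongs to* the lowest node containing both of its ends. Assign *base weights* as follows, always giving opposite edges opposite weights.

- A link that belongs to a node of depth $\ell$ has weight $\tau_\ell$.
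- Within a leaf, the edges from the receivers to the hub, and from the hub to the senders, have weight $\tau_L$.
- All remaining pairs have weight zero.

A *tree election* is obtained by making three choices at every internal node. One child is chosen to be *favored*, and for each of the two children, one link from that child to its sibling is chosen to be *boosted*. We add $2$ to the weight of the boosted link leaving the favored child, and $1$ to the weight of the other.

To treat distinct margins at the same time, we allow the base weights to include *offsets*. For each pair of candidates, a number in $[0,1)$ may be added to one of its edges that has nonnegative weight, and subtracted from the opposite edge. The tree, the roles of the candidates and the offsets are fixed and known to the algorithm. In every case, a link belonging to a node of depth $\ell$ has weight in $[\tau_\ell,\tau_{\ell+1})$.

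We realize tree elections by ballots only up to a fixed positive scale factor. This does not affect the winners or the power of a search.

The *favored path* starts at the root and repeatedly moves to the favored child.

**Lemma 2.** *Every winner of a tree election lies in the leaf at the end of the favored path.*

*Proof.* By induction from the leaves, each node of depth $\ell$ is strongly connected in $G_{\tau_\ell}$. Consider a node of depth $\ell$, with favored child $A$ and other child $A'$. Using the boosted link that leaves $A$, every member of $A$ has a path of strength at least $\tau_\ell+2$ to every member of $A'$. Every edge leaving $A'$ has weight less than $\tau_\ell+2$. So every member of $A'$ is beaten. ∎

**Lemma 3.** *With zero offsets and all weights doubled, each tree election is the weighted majority graph of $22L+6$ totally ordered ballots.*

*Proof.* We use the cancellation method of McGarvey [5], in the form used by Erdős and Moser [3]. A *layer* is a vertex-disjoint union of complete bipartite graphs, each directed from a set $X_i$ to a set $Y_i$. Let $W$ be the set of remaining candidates, order each of these sets arbitrarily, and write a bar for reversal. The two ballots
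$$X_1Y_1\cdots X_jY_jW\qquad\text{and}\qquad \overline W\,\overline X_j\overline Y_j\cdots\overline X_1\overline Y_1$$
contribute margin $2$ to each edge of the layer and $0$ to every other pair.

The links contained in the nodes of one depth form a layer. Taking this layer once for depth $0$ and three times for each other depth gives the base weights of the links, using $3L+1$ layers. The edges at the hubs take $2(3L+1)$ layers. The boosted links at one depth form a matching, so the boosts take $2L$ layers. The total is $11L+3$ layers. ∎

### 3.2 What one search reveals

We describe forward searches. The definition and lemmas of this subsection apply to backward searches after reversing all edges and exchanging the roles of senders and receivers.

**Definition 5.** Consider a forward search on $U$, with results $y$. A child $A$ of a node $z$ of depth $\ell$ is *exposed* if $U$ contains both a sender $u\in z$ with $y(u)\ge\tau_\ell$ and a receiver $v\in A$ with $y(v)<\tau_{\ell+1}$.

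**Lemma 4.** *The set of nodes exposed by a given search is the same in all tree elections. It contains at most one node of each root-to-leaf path.*

*Proof.* Whether $y(v)\ge\tau_\ell$ depends only on the search and on the graph $G_{\tau_\ell}$, which the boosts do not change. This proves the first claim.

Suppose that a node $A$ of depth $\ell+1$ and one of its proper descendants are both exposed. The descendant supplies a sender $u\in A\cap U$ with $y(u)\ge\tau_{\ell+1}$. The node $A$ supplies a receiver $v\in A\cap U$ with $y(v)<\tau_{\ell+1}$. But the link from $u$ to $v$ lies within $A$, so its weight is at least $\tau_{\ell+1}$, a contradiction. ∎

In an induced subgraph, a best path may be forced to traverse a link backwards. To account for this, let $\mu(U)$ be the minimum weight of a link within $U$, or $+\infty$ if there is none.

**Lemma 5.** *Fix a search on $U$. Suppose that two tree elections make the same choices at the parent of every exposed node, and have the same value of $\mu(U)$. Then the search returns the same results in both.*

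*Proof.* Let the elections have weights $w,w'$ and results $y,y'$. Fix a real number $\theta$, and let $R=\{v\in U:y(v)\ge\theta\}$. We show that if $x\in R$, $x'\in U$ and $w'(x,x')\ge\theta$, then $x'\in R$. Because $R$ contains every vertex with starting priority at least $\theta$, it then contains every $v$ with $y'(v)\ge\theta$. Hence $y'\le y$, and equality follows by symmetry.

We may assume that $w(x,x')<\theta$. The two weights then differ, so $x$ and $x'$ are the ends of a link belonging to a node $z$ at which the elections make different choices. Neither child of $z$ is exposed. Let $\ell$ be the depth of $z$.

If $x$ is the sender, then $\tau_\ell<\theta<\tau_{\ell+1}$, and so $y(x)\ge\tau_\ell$. The child containing $x'$ is not exposed, so $y(x')\ge\tau_{\ell+1}>\theta$.

If $x$ is the receiver, then $\theta\le w'(x,x')\le-\mu(U)\le-1$. Let $(u,v)$ be a link within $U$ with $w(u,v)=\mu(U)$. Consider the walk $x,v,u,x'$, omitting its first step if $x=v$ and its last step if $u=x'$. The first step joins two receivers and the last joins two senders, so both have weight greater than $-1$. The middle step has weight $-\mu(U)$. Thus $y(x')\ge\theta$. ∎

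### 3.3 The main bound

**Lemma 6.** *Suppose that $b^2\ge16(r+L)$. If a randomized algorithm makes at most $q$ searches and $r$ probes, and finds a winner of each tree election with probability at least $2/3$, then $q\ge L/6$.*

*Proof.* Assume that $q\le L$. Make all choices in Definition 4 independently and uniformly at random. As in Yao's principle [11], we may fix the algorithm's random bits so that it succeeds with probability at least $2/3$ over these choices.

We simulate the algorithm while revealing the choices gradually. To *open* a node is to reveal its three choices. Initially no node is open.

- When the algorithm probes the ends of a link that belongs to an unopened internal node, we *test* whether the link is boosted. If so, we abort. Otherwise its weight is its base weight. The answers to all other probes are already determined.
- When the algorithm makes a search on $U$, we open the parents of all exposed nodes, which we can identify by Lemma 4. Among the links within $U$ that are not boosted links of open nodes, we then take one of least base weight, if there is one, and treat it as a probe. Unless we abort, this determines $\mu(U)$. By Lemma 5, the results of the search are now determined.

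The simulation depends only on the choices at open nodes and the outcomes of the tests.

There are at most $r+q\le b^2/16$ tests. Each tested link is a possible position for just one boosted link, which initially has at least $b^2$ possible positions. Conditioned on the history, that boosted link is uniformly distributed over its untested positions. The probability of aborting is therefore at most
$$\frac{b^2/16}{b^2-b^2/16}=\frac1{15}.$$
Call the simulation *successful* if it finishes and outputs a winner. This has probability at least $2/3-1/15=3/5$.

For each internal node $z$, define a child $g(z)$ as follows, taking the left child whenever both qualify. If $z$ is ever opened, $g(z)$ is a child exposed by the search that first opens it. If $z$ is never opened and the simulation finishes, $g(z)$ is a child that does not contain the output. In the remaining case, $g(z)$ is the left child. Let $N$ count the internal nodes $z$ on the favored path for which $g(z)$ is favored.

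Switch the favored child of one node $z$, keeping all other choices fixed. This does not affect the simulation until $z$ is opened, so it does not change $g(z)$. It also does not change whether $z$ is on the favored path. Hence, given that $z$ is on that path, it is counted by $N$ with probability exactly $1/2$. It follows that $\mathbb E[N]=L/2$.

In a successful simulation, the output lies at the end of the favored path by Lemma 2, so $N$ counts no unopened node. For each node $z$ that it does count, $g(z)$ is a node of the favored path exposed by some search. By Lemma 4, there are at most $q$ such nodes. Since $N\le L$ always,
$$\frac L2=\mathbb E[N]\le L-\frac35(L-q),$$
which gives $q\ge L/6$. ∎

**Theorem 1.** *Suppose that a randomized algorithm makes at most $q$ searches and $r$ probes, and finds a winner with probability at least $2/3$ in every election with $m$ candidates and at most $n$ totally ordered ballots. Then*
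$$q\ \ge\ \min\Bigl\{\frac n{132},\ \frac1{18}\log_2\frac{m^2}{r+1}\Bigr\}-1.$$
*If the number of voters is unrestricted, then $q\ge\frac1{18}\log_2\frac{m^2}{r+1}-1$ even for algorithms that need only succeed when all margins are distinct.*

*Proof.* Let
$$L=\min\Bigl\{\Bigl\lfloor\frac{n-6}{22}\Bigr\rfloor,\ \Bigl\lfloor\frac13\log_2\frac{m^2}{r+1}\Bigr\rfloor-3\Bigr\}.$$
The claimed bound is less than $L/6$, so we may assume that $L\ge1$. Let $b=\lfloor(m/2^L-1)/2\rfloor$, and use any leftover candidates as additional senders. We have $(m/2^L)^2\ge512\cdot2^L(r+1)$. Hence $b\ge m/2^{L+2}$, and
$$b^2\ge32\cdot2^L(r+1)\ge16(r+L).$$
The first claim follows from Lemmas 3 and 6.

For the second, omit the first term in the definition of $L$, and choose the offsets to be distinct positive multiples of $1/m^2$ below $1$. After scaling by $2m^2$, the weights are distinct even integers. Each single edge is a layer, so the ballots in the proof of Lemma 3 realize these weights, and Lemma 6 applies again. ∎

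## 4 Matching algorithms

All searches in this section are whole-graph searches, and all weights are integers. Our algorithms pivot as in [1], but keep many disjoint subproblems and serve all of them with the same searches.

### 4.1 Subroutines

Call a search *local to* $(K,t)$ if its starting priorities are $-\infty$ outside $K$, and we use only the values $\max\{y(v),t-1\}$ for $v\in K$. Such a search is also local to $(Z,h)$ whenever $K\subseteq Z$ and $h\le t$.

**Lemma 7.** *Let $K_1,K_2,\dots$ be disjoint sets and $t_1,t_2,\dots$ be integers. Suppose that $B(u,v)<t_i$ and $B(v,u)<t_i$ whenever $u\in K_i$, $v\in K_j$ and $i\ne j$. Then searches in a common direction, one local to each $(K_i,t_i)$, can be replaced by a single search.*

*Proof.* Give each $K_i$ the starting priorities of its own search. The other sets contribute at most $t_i-1$ to the result at a vertex of $K_i$. ∎

The next subroutine uses priorities as vertex labels. Propagating extreme labels forward and backward is a standard technique for strong components, and was applied to Schulze voting in [2].

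**Lemma 8.** *If no edge of $G_t$ enters $K$, then three searches local to $(K,t)$ find all $t$-sources contained in $K$.*

*Proof.* Give the members of $K$ distinct priorities in the interval $(t-1,t)$. A forward search returns, at each $v\in K$, the highest priority of a vertex that reaches $v$ in $G_t$. Let $R$ consist of the vertices of $K$ that receive their own priority. It contains exactly one vertex from each $t$-source in $K$, and possibly other vertices. If one member of $R$ reaches another in $G_t$, then the first has the lower priority.

Search forward again, starting only from the members of $R$, with the order of their priorities reversed. A member of $R$ now receives its own priority exactly when no other member of $R$ reaches it. Every vertex of $K$ is reachable from a $t$-source in $K$, so this leaves one representative of each such source and nothing else.

Finally, give the representatives distinct priorities in $(t-1,t)$ and search backward. A vertex reaches a representative in $G_t$ exactly when it belongs to that representative's source, in which case it receives that representative's priority. All other vertices receive at most $t-1$. ∎

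Call a source that contains a winner a *region*.

**Lemma 9.** *Let the region $Z$ be an $h$-source, and let $p\in Z$. Five searches local to $(Z,h)$ decide whether $p$ is a winner, and find disjoint regions in $Z\setminus\{p\}$ that together contain all other winners in $Z$.*

*Proof.* Two searches from $p$ give $B(p,v)$ and $B(v,p)$ for all $v\in Z$. They are local because these values are at least $h$. By Lemma 1(d), they identify every candidate that beats $p$. Let $t^*$ be the minimum of $B(p,v)$ over these candidates, or $+\infty$ if $p$ is a winner. Then $p$ lies in a $t$-source for every integer $t\le t^*$, since otherwise some $v$ would have $B(v,p)\ge t>B(p,v)$. For these $t$, define
$$K_t=\{v\in Z: B(v,p)\ge B(p,v)=t\}.$$
We consider only the nonempty sets $K_t$, for which $t\ge h$.

Every winner $v\ne p$ in $Z$ belongs to one of these sets. Indeed, $B(v,p)\ge B(p,v)$ because $v$ is a winner. If $B(p,v)>t^*$, take a candidate $u$ that beats $p$ and has $B(p,u)=t^*$. Then $B(u,v)>t^*$, by a path through $p$. Also $B(v,u)\le t^*$, as otherwise $B(p,u)>t^*$. So $u$ would beat $v$.

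No edge of $G_{t+1}$ enters $K_t$. To see this, let $(u,v)$ be an edge of $G_{t+1}$ with $v\in K_t$. Then $u\in Z$ and $B(u,p)\ge t$. Since $p$ lies in a $t$-source, $B(p,u)\ge t$. Equality must hold, as otherwise $B(p,v)>t$. Thus $u\in K_t$.

We return the $(t+1)$-sources contained in $K_t$, for all of these $t$. By Lemma 1(b) and the preceding paragraph, they contain every winner in $K_t$. Each lies in the same strong component of $G_t$ as $p$, so each is a region by Lemma 1(c).

For a single $t$, Lemma 8 finds these sources with three searches local to $(K_t,t+1)$. Now let $u\in K_t$ and $v\in K_{t'}$, with $t<t'\le t^*$. Since $t<t^*$, we have $B(u,p)=B(p,u)=t$, while $v$ is in the same strong component of $G_{t+1}$ as $p$. Hence $B(u,v)\le t$ and $B(v,u)\le t$. By Lemma 7, three searches handle all $t$ together. ∎

### 4.2 The main algorithm

**Algorithm 1. All winners by simultaneous pivoting**

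1. Let $M$ be the only active region.
2. While there is an active region, perform the following *round* for all active regions $Z$ simultaneously:
   - (a) Choose a pivot $p\in Z$.
   - (b) Apply Lemma 9. Output $p$ if it is a winner, and replace $Z$ by the regions found.

**Lemma 10.** *Algorithm 1 outputs exactly the winners. Searches in a common direction, one local to each active region, can be replaced by a single search. In particular, step 2(b) takes five searches per round.*

*Proof.* By Lemma 9, the active regions are disjoint, shrink in each round, and contain all winners not yet output. Let $u$ and $v$ lie in different active regions, the first of which is an $h$-source. Then $B(v,u)<h$. By Lemma 1(d), neither candidate beats the other, so $B(u,v)=B(v,u)$. Lemma 7 therefore applies. ∎

### 4.3 Random pivots

**Theorem 2.** *For $0\le r<m^2$, all winners can be found, without error, using at most $r$ probes and an expected $O\bigl(1+\log\frac{m^2}{r+1}\bigr)$ whole-graph searches.*

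*Proof.* Choose each pivot uniformly from its region, and let $Q_i$ be the sum of the squared sizes of the active regions after $i$ rounds. The sources in a region $Z$ that have more than $|Z|/2$ members form a chain. With probability greater than $1/2$, the pivot lies in the smallest of them. In that case every new region in $Z$ has size at most $|Z|/2$, and their squared sizes sum to at most $|Z|^2/2$. In every case they sum to at most $|Z|^2$. Hence $\mathbb E[Q_i]\le(3/4)^im^2$.

Stop as soon as $Q_i\le r$, and probe all pairs within each active region. A best path between two members of a source stays within that source. By Lemma 1(d), the probes therefore determine all remaining winners. By Markov's inequality, the expected number of rounds is at most
$$\sum_{i\ge0}\min\Bigl\{1,\ \Bigl(\frac34\Bigr)^i\frac{m^2}{r+1}\Bigr\}=O\Bigl(1+\log\frac{m^2}{r+1}\Bigr).\qquad∎$$

### 4.4 Deterministic pivots

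Our deterministic rule need not reduce the size of a region by a constant factor. Instead it reduces a weight that also gives credit for structure discovered inside the region.

We maintain a family $\mathcal K$ of known sources, initially $M$ and the singletons, and we add each active region to it. By Lemma 1(a), $\mathcal K$ forms a tree under inclusion. We also maintain a set of *live* candidates, initially $M$, that always includes all winners.

**Definition 6.** For $A\subseteq M$, give each leaf of $\mathcal K$ the value $1$ if it is a live member of $A$, and $0$ otherwise. Give each internal node the average of two numbers: the sum of its children's values and their maximum. The *weight* $\phi(A)$ is the value of the root.

Weight is monotone in $A$, is at most $|A|$, and is at least $1$ if $A$ contains a live candidate. A node with only one nonzero child inherits that child's value. Thus, if $Y\in\mathcal K$ has children $C_i$ and $A\subseteq Y$, then
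$$\phi(A)=\frac12\Bigl(\sum_i\phi(A\cap C_i)+\max_i\phi(A\cap C_i)\Bigr).\tag{1}$$

**Lemma 11.** *Removing live candidates or adding a source to $\mathcal K$ increases no weight. Moreover, if $Y\subseteq Z$ are members of $\mathcal K$, then $\phi(Z)\ge\phi(Y)+\frac12\phi(Z\setminus Y)$.*

*Proof.* Removal is covered by monotonicity. A new source groups together some children of a node. If their values have sum $s$ and maximum $c$, the group gets value $(s+c)/2$. The sum at the parent falls by $(s-c)/2$, and the maximum rises by at most that amount, so the parent's value does not increase.

For the inequality, use induction on the distance from $Y$ to $Z$, the case $Y=Z$ being trivial. Let $C$ be the child of $Z$ containing $Y$, and let $s$ be the total weight of the other children. By (1), $\phi(Z)\ge\phi(C)+s/2$ and $\phi(Z\setminus Y)\le\phi(C\setminus Y)+s$. Combine these with the inequality for $Y$ and $C$. ∎

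**Algorithm 2. Deterministic pivot for an active region $Z$**

1. Let $Y\subseteq Z$ be a minimal member of $\mathcal K$ with $\phi(Y)>\frac78\phi(Z)$. If $Y$ is a singleton, return its member.
2. List the children of $Y$ from heaviest to lightest, and let $\sigma$ be the sum of their weights. If the first has weight at least $\sigma/4$, return any of its members.
3. Let $S$ be the union of the shortest prefix of the list with total weight at least $\sigma/4$. Search forward from $S$. Let $t$ be the largest integer such that the children reachable from $S$ in $G_t$ have total weight at least $3\sigma/4$.
4. Use Lemma 8 to find the $t$-sources contained in $Y$, and add them to $\mathcal K$. Members of $Y$ that lie in none of them cease to be live.
5. Return any member of a heaviest child of $Y$, using the updated tree and weights.

We check that steps 3 and 4 are well defined. A child outside $S$ is an $h'$-source for some $h'$, so the search results on it are less than $h'$ and are all equal. Each child is therefore reachable either entirely or not at all. The children in $S$ have total weight less than $\sigma/2$, so $t$ is finite.

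Any $h$-source containing $Y$ is strongly connected in $G_h$, and so $t\ge h$. Applied to $Y$, this shows that no edge of $G_t$ enters $Y$. Hence Lemma 8 applies, and all winners stay live by Lemma 1(b). Applied to $Z$, it shows that all four searches are local to the active region.

**Lemma 12.** *Let $\phi$ and $\phi'$ denote weights before and after Algorithm 2, and let $p$ be the pivot it returns. Every source $X\subseteq Z\setminus\{p\}$ satisfies $\phi'(X)\le\frac78\phi(Z)$.*

*Proof.* By Lemma 11, $\phi'\le\phi$. If $X$ is disjoint from $Y$, the same lemma gives $\phi(X)\le2(\phi(Z)-\phi(Y))<\phi(Z)/4$. Otherwise $X\subsetneq Y$, because $p\in Y$. Call the children of $Y$ before the update *old*. If $X$ is contained in an old child, the claim follows from the minimality of $Y$. So assume that $X$ is a union of two or more old children.

By (1), $\sigma/2\le\phi(Y)\le\sigma$. If $X$ omits old children of total weight at least $\sigma/4$, then
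$$\phi(X)\le\phi(Y)-\frac\sigma8\le\frac78\phi(Y)\le\frac78\phi(Z).\tag{2}$$
This settles the case in which the algorithm returns in step 2.

Next suppose that $X$ is properly contained in a $t$-source. Then $X$ is a $t'$-source for some $t'>t$, so it is strongly connected in $G_{t+1}$. If it is reachable from $S$ in $G_{t+1}$, its old children have total weight less than $3\sigma/4$, by the choice of $t$. If not, it omits all of $S$. Either way, (2) applies.

In the remaining case, $X$ is not properly contained in any $t$-source. In particular, $Y$ is not a $t$-source. Every child of $Y$ in the updated tree is an old child or a $t$-source, so none properly contains $X$. Since $p\notin X$, it follows that $X$ is disjoint from the heaviest child chosen in step 5. If $\sigma'$ is the total weight of the updated children, (1) gives $\phi'(X)\le\sigma'/2$.

It remains to bound $\sigma'$. Call an old child *absorbed* if it is outside $S$ but reachable from $S$ in $G_t$. The absorbed children have total weight at least $\sigma/4$. Each is an $h'$-source with $h'>t$, so it lies within one strong component of $G_t$.

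If that component is not a $t$-source, the child's weight becomes zero. Otherwise the component meets $S$, since no edge of $G_t$ enters it. By Lemma 1(a), it contains an entire old child from $S$, so the maximum weight among its old children is attained in $S$. By (1), its new weight is at most the old weight of that one child plus half the old weights of the others.

Thus each absorbed child contributes at most half its old weight to $\sigma'$, and each other old child contributes at most its old weight. Hence $\sigma'\le\frac78\sigma$, and
$$\phi'(X)\le\frac7{16}\sigma\le\frac78\phi(Y)\le\frac78\phi(Z).\qquad∎$$

**Theorem 3.** *For elections with $m$ candidates and at most $n$ voters, a deterministic algorithm finds all winners using no probes and at most $\min\{3n,\ 9\log_{8/7}m+9\}$ whole-graph searches with arbitrary starting priorities.*

*Proof.* Use Algorithm 2 to choose the pivots in Algorithm 1. By Lemma 10, a round takes at most nine searches. By Lemmas 11 and 12, each region active after $i$ rounds has weight at most $(7/8)^im$. It also has weight at least $1$, because it contains a winner. So there are at most $\log_{8/7}m+1$ rounds.

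For the other bound, suppose that $v$ beats $u$, and let $t=B(v,u)$. Then $u$ lies in no $t$-source. Also $1\le t\le n$, because $B(v,u)+B(u,v)\ge w(v,u)+w(u,v)=0$. The winners are therefore the candidates that lie in a $t$-source for each $t=1,\dots,n$. Lemma 8, with $K=M$, finds them in $3n$ searches. ∎

**Corollary 1.** *Let $n\ge1$ and $0\le r<m^2$. Let $q^*$ be the least worst-case number of searches with which a randomized algorithm, making at most $r$ probes, can find a winner with probability at least $2/3$ in every election with $m$ candidates and at most $n$ voters. Then*
$$q^*+1=\Theta\Bigl(1+\min\Bigl\{n,\ \log\frac{m^2}{r+1}\Bigr\}\Bigr).$$
*The same holds for finding all winners, and it holds whether or not searches must be whole-graph.*

*Proof.* The lower bound is Theorem 1. For the upper bound, use either Theorem 3 or the algorithm of Theorem 2, stopped after three times its bound on the expected number of searches. ∎

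## 5 Barriers to further improvement

### 5.1 Searches from one vertex

Theorem 3 starts its searches from many vertices at once. A standard adversary argument shows that a deterministic algorithm cannot manage with only the searches used in [1].

**Example 1.** Consider one voter with a totally ordered ballot, so that $B(u,v)$ is $1$ if the voter prefers $u$ to $v$, and $-1$ for the opposite preference. Suppose that a deterministic algorithm makes no probes, and only whole-graph searches from single vertices. Whenever it starts from a new vertex, the adversary places that vertex below all vertices not yet used and above all those used earlier. This determines the results, consistently with all earlier searches. After $m-2$ searches, at least two vertices are unused, and either could be the unique winner. So $m-1$ searches are necessary.

### 5.2 Intermediate positions

Ordinary quickselect finds a median about as easily as a maximum. Arora, Eppstein and Huynh [1] give evidence that this does not carry over to the Schulze order, by realizing every partial order with a top and a bottom as a Schulze order. For whole-graph searches, we can prove an exponential gap between the two problems.

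Sort the candidates by the number of candidates that beat them, in increasing order, obtaining a linear extension of the Schulze order. Call a candidate a *median* if it can occupy position $\lfloor m/2\rfloor+1$ in this list. A median can be found with $m$ searches, by computing all beatpath strengths.

**Theorem 4.** *Let $m\ge4$ be even. Suppose that a randomized algorithm makes at most $q$ searches, all of them whole-graph, and at most $r$ probes. If it finds a median with probability at least $2/3$ in every election with $m$ candidates and two totally ordered ballots, then $q\ge m/3-2r/m-1$.*

*Proof.* Divide the candidates into sets $X$ and $Y$ of size $k=m/2$. Choose $x^*\in X$ and $y^*\in Y$ independently and uniformly, and let $X'$ and $Y'$ list the other members of these sets. The ballots
$$X'\,y^*\,x^*\,Y'\qquad\text{and}\qquad x^*\,\overline{X'}\,\overline{Y'}\,y^*$$
give margin $2$ to each pair in $X\times Y$ other than $(x^*,y^*)$. They give margin $0$ to that pair and to all pairs within $X$ or within $Y$.

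The graph $G_0$ is strongly connected. So $B$ equals $2$ on the pairs of margin $2$, and $0$ on all other pairs of distinct candidates. The members of $X$ are unbeaten, $y^*$ is beaten $k-1$ times, and the members of $Y'$ are beaten $k$ times. Thus $y^*$ is the only median.

Fix the algorithm's random bits. Consider a reference run, cut off if it exceeds its limits, in which searches and probes are answered as though $B(x^*,y^*)$ and the margin of $x^*$ over $y^*$ were also $2$, with all other beatpath strengths unchanged. This run does not depend on $x^*$ or $y^*$.

For each of its forward searches, fix a member of $X$ with the highest starting priority. The true results agree with the reference results unless this member is $x^*$. The same holds for backward searches, with $Y$ and $y^*$. A probe has a different answer only if it is a probe of $x^*$ and $y^*$.

The true run therefore departs from the reference run with probability at most $q/k+r/k^2$. The reference output is $y^*$ with probability at most $1/k$. Averaging over the random bits gives $(q+1)/k+r/k^2\ge2/3$, which is the stated bound. ∎

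## 6 Conclusions

We have shown that quickselect is an optimal black-box reduction, up to a constant factor in its number of calls, from finding a Schulze winner to searching for maxmin-weight paths. Starting priorities, induced subgraphs, and $m^{2-\varepsilon}$ probes do not remove its logarithm. Starting priorities do make it possible to find all winners deterministically within the same bound.

Our algorithm for trading searches against probes is randomized, and we do not know whether a deterministic one can match Theorem 1 when $r=m^{2-o(1)}$. It would also be of interest to allow a search to delete individual edges. Lemma 4 relies on every link between two retained vertices being present, so our proof does not cover that model.

## References

[1] Arushi Arora, David Eppstein, and Randy Le Huynh. Fast Schulze voting using quickselect. *Journal of Graph Algorithms and Applications*, 30(1):237–252, 2026. arXiv:2411.18790.

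[2] Theresa Csar, Martin Lackner, and Reinhard Pichler. Computing the Schulze method for large-scale preference data sets. In *Proceedings of IJCAI 2018*. Updated version, arXiv:2505.12976.

[3] Paul Erdős and Leo Moser. On the representation of directed graphs as unions of orderings. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 9:125–132, 1964.

[4] Satoru Fujishige, Leo Goto, and Satoshi Nakada. A new method for finding the Schulze winner set. arXiv:2606.02213, 2026.

[5] David C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21:608–610, 1953.

[6] Warren Schudy. Finding strongly connected components in parallel using $O(\log^2 n)$ reachability queries. In *Proceedings of SPAA 2008*, pages 146–151.

[7] Markus Schulze. A new monotonic and clone-independent single-winner election method. *Voting Matters*, 17:9–19, 2003.

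[8] Markus Schulze. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. *Social Choice and Welfare*, 36(2):267–303, 2011.

[9] Krzysztof Sornat, Virginia Vassilevska Williams, and Yinzhan Xu. Fine-grained complexity and algorithms for the Schulze voting method. In *Proceedings of EC 2021*, pages 841–859. arXiv:2103.03959.

[10] Robert E. Tarjan. An improved algorithm for hierarchical clustering using strong components. *Information Processing Letters*, 17(1):37–41, 1983.

[11] Andrew C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. In *Proceedings of FOCS 1977*, pages 222–227.
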